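# On the stability of mean-field Stein variational gradient descent: sharp dependence on the time horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel Stein variational gradient descent of Weissmann and Zech rests on a stability estimate: changing the score of the target by $\delta$ moves the mean-field iterates by at most $\delta e^{CT}$ up to time $T$. We determine how far the factor $e^{CT}$ can be reduced. We consider the Gaussian kernel on $\mathbb R^d$, $d\ge2$, small step sizes, log-concave targets with a uniform exponential moment, and initial densities bounded by a multiple of the target. If the potential has uniformly bounded derivatives of orders $1,\dots,m+2$, the worst-case stability constant is
$$\exp\big(\Theta(T/(\log T)^{m/2})\big).$$
Thus the exponential is necessary when only two derivatives are bounded, and each further derivative saves exactly a factor $\sqrt{\log T}$ in the exponent. The extremal examples depend on $T$. On the same class, the time-uniform modulus of continuity of time averages lies between two negative powers of $\log\log(1/\delta)$. For accuracies below a negative power of $\log T$, the displayed growth also governs the optimal cost of approximating the iterates from a hierarchy of increasingly expensive scores.

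## 1 Introduction

Stein variational gradient descent (SVGD) [13] approximates a probability density $\pi$ by moving particles along a kernel-smoothed descent direction of the Kullback–Leibler (KL) divergence. Much of its theory concerns the mean-field (MF) limit [11, 12, 14]. We study how strongly this limit reacts to a change of $\pi$.

The question arises in Bayesian inverse problems. There the score $\nabla\log\pi$ involves a forward model, such as a partial differential equation, and only discretizations $\nabla\log\pi_\ell$ can be evaluated. Weissmann and Zech based a multilevel estimator on the following result [16, Proposition 4.3]. Suppose two potentials have bounded gradients and Hessians, and their gradients differ by at most $\delta$. Then the MF iterates with step size $\gamma$ and a common initial law satisfy
$$\mathcal W_2(\rho_n,\rho_n')\le \delta e^{CT},\qquad n\gamma\le T. \tag{1}$$

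The exponential comes from Gronwall's inequality, and for log-concave targets one might expect it to be an artifact. For Langevin dynamics, synchronous coupling gives the bound $\delta T$ if the potential is convex, and $C\delta$ if it is strongly convex. We show that SVGD has no comparable property, even from a warm start.

A heuristic on the circle shows the mechanism. Take the potential $\omega^{-m-2}\cos\omega x$ and a density proportional to $1+\frac12\cos\omega(x-a)$. The Gaussian kernel damps frequency $\omega$ by $e^{-\omega^2/2}$, so the ripple in the density survives until time $T=e^{c\omega^2}$. However, the product of the two ripples has a non-oscillating part, which translates the density at a speed proportional to $\omega^{-m-1}\sin\omega a$. Hence $a=0$ is unstable, with rate of order $\omega^{-m}\asymp(\log T)^{-m/2}$. On $\mathbb R^d$ a convex potential resists translations. We therefore use concentric ripples, which can be displaced by a flow that preserves the background density.

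Earlier stability results mostly concern perturbations of the initial law, such as its replacement by particles. The bounds are exponential in time for bounded scores [11] and doubly exponential in [14]. Carrillo and Skrzeczkowski [5] show that solutions starting near the target stay near it for algebraically long times. Balasubramanian, Banerjee and Korba [2] prove time-uniform propagation of chaos for time averages, with logarithmic or iterated-logarithmic rates. The multilevel method of [1] assumes exponential convergence to the target. To our knowledge, (1) was the best available bound in our setting, and no lower bound was known.

We borrow several ideas. The linearization of SVGD at its target is known to be dissipative [5, 7]. Gorham and Mackey [8] compare kernel Stein discrepancies with weak metrics by smoothing, and we prove a higher-order comparison. Our passage from linear to nonlinear instability is a bootstrap of the type in [9]; see [10] for such instabilities in mean-field limits of Vlasov type. The upper bound in Theorem 4.2 follows the splitting into short and long times in [2], and the algorithm in Theorem 5.1 uses virtual particles as in [6].

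**Contributions.** The following results hold for the Gaussian kernel, $d\ge2$, small step sizes, and the class of log-concave targets and warm starts in Assumption 2.1, with its constant $M$ large enough.

- We show that the logarithm of the worst-case stability constant has exact order $T/(\log T)^{m/2}$. For $m=0$ this proves that (1) is sharp up to the value of $C$. For $m\ge1$ it improves (1).
- We show that no time-uniform stability bound, for the iterates or their time averages, can decay faster than a power of $1/\log\log(1/\delta)$. For time averages we prove an upper bound of this form.
- We determine the logarithm of the optimal multilevel cost up to constant factors, for accuracies $\varepsilon$ below a negative power of $\log T$. For $m=0$, accuracy $\varepsilon$ at an arbitrary iterate costs at least $\exp\exp(c\varepsilon^{-2})$ in the worst case.

### 1.1 Preliminaries and notation

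We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\mu[\varphi]=\int\varphi\,d\mu$. Measures are identified with their densities. With $\|\varphi\|_{C^r}=\max_{i\le r}\sup|\nabla^i\varphi|$, put
$$\mathsf d_r(\mu,\mu')=\sup_{\|\varphi\|_{C^r}\le1}|\mu[\varphi]-\mu'[\varphi]|,\qquad \Delta(\pi,\pi')=\sup|\nabla\log\pi-\nabla\log\pi'|.$$
The bounded Lipschitz distance $\mathsf d_1$ is dominated by the Wasserstein distance $\mathcal W_2$.

Throughout, $k(x,y)=e^{-|x-y|^2/2}$. Its reproducing kernel Hilbert space of vector fields is denoted by $\mathcal H$, and $\|\cdot\|$ is the norm of $\mathcal H$ or of an operator on it. Up to a constant factor, $\|w\|^2=\int|\widehat w(\xi)|^2e^{|\xi|^2/2}d\xi$. Every $w\in\mathcal H$ is entire and satisfies
$$|\nabla w(x)|\le\|w\|,\qquad|\nabla^iw(x)|\le C_i\|w\|,\qquad |w(x+\mathrm iy)|\le e^{|y|^2}\|w\|. \tag{2}$$

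Positive constants $c,C$, including those implicit in $\asymp$, may depend on $d$ and on other fixed parameters. They do not depend on $T$, $n$ or $\delta$, and outside Section 5 they do not depend on $\gamma$. We always take $\gamma\le1$.

## 2 Stein variational gradient descent

For $\pi=e^{-V}$ let $S_\pi w=\operatorname{div}w-\nabla V\cdot w$ be the Stein operator. The SVGD velocity is
$$v(\rho,\pi)=\int\big(k(x,\cdot)\nabla\log\pi(x)+\nabla_1k(x,\cdot)\big)\rho(dx),\qquad \langle v(\rho,\pi),w\rangle=\rho[S_\pi w]. \tag{3}$$
It is denoted by $-R_\rho$ in [16]. By (2), $\|v(\rho,\pi)-v(\rho,\pi')\|\le\Delta(\pi,\pi')$. The MF iteration is
$$\Phi_0=I,\qquad\Phi_{n+1}=\Phi_n+\gamma v_n\circ\Phi_n,\qquad\rho_n=(\Phi_n)_\sharp\rho_0, \tag{4}$$
with $v_n=v(\rho_n,\pi)$. We consider the following class of problems.

**Assumption 2.1.** Fix $m\in\mathbb N_0$ and $M\ge2$. A pair of probability densities $(\pi,\rho_0)$ belongs to $\mathcal A_m$ if:

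- **A1** $V=-\log\pi$ is of class $C^{m+2}$, and $|\nabla^iV|\le M$ for $1\le i\le m+2$.
- **A2** $V$ is convex, and $\pi[e^{|x|/M}]\le M$.
- **A3** $\rho_0\le M\pi$.

These problems satisfy the standing assumptions of [16], where A2 and A3 are not imposed. Under A1 we have $\|v(\rho,\pi)\|\le M+\sqrt d$ for every $\rho$.

We need two known tools. The first is the descent lemma of [11, 12], whose short proof we include in Appendix A.

**Lemma 2.2.** *For $(\pi,\rho_0)\in\mathcal A_0$ and $\gamma\le\gamma_0(d,M)$,*
$$\mathrm{KL}(\rho_{n+1}\|\pi)\le\mathrm{KL}(\rho_n\|\pi)-\tfrac\gamma2\|v_n\|^2 .$$
*Consequently $\rho_n[|x|]\le C$ and $\sum_{j<n}\gamma\|v_j\|\le C\sqrt{n\gamma}$.*

**Lemma 2.3** (Cheeger inequality, [3])**.** *There is a universal constant $C$ such that every log-concave $\pi$ and every locally Lipschitz $u\in L^1(\pi)$ satisfy*
$$\pi\big[|u-\pi[u]|\big]\le C\,\pi[|x|^2]^{1/2}\,\pi[|\nabla u|].$$

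Under A2, the choice $u=f/\pi$ gives
$$\|f\|_{L^1}\le C\|\nabla f+f\nabla V\|_{L^1}\qquad\text{for } f\in C^1\cap L^1\text{ with }\textstyle\int f=0. \tag{5}$$
In particular $\|\pi'-\pi\|_{L^1}\le C\Delta(\pi,\pi')$, so the targets themselves are stable.

Both our upper and our lower bounds work with the evolution of the velocity in $\mathcal H$.

**Lemma 2.4.** *Let $\nabla^2V$ be bounded and continuous, let $\rho_0[|x|]<\infty$, and let (4) hold with arbitrary fields $v_n\in\mathcal H$. Then $v(\rho_{n+1},\pi)=v(\rho_n,\pi)+\gamma B_nv_n$, where*
$$\langle B_nu,w\rangle=\int\!\!\int_0^1u(\Phi_n)\cdot(\nabla S_\pi w)\big((1-t)\Phi_n+t\Phi_{n+1}\big)\,dt\,d\rho_0. \tag{6}$$

We compare $B_n$ with the operators $L_\mu$ defined by $\langle L_\mu u,w\rangle=\mu[u\cdot\nabla S_\pi w]$. Integration by parts gives $\langle L_\pi u,w\rangle=-\pi[S_\pi u\,S_\pi w]$. Hence $L_\pi$ is self-adjoint and negative semidefinite.

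## 3 Construction of unstable targets

### 3.1 Concentric ripples

Let $d\ge2$. We perturb one of two radial reference densities $\pi_*=e^{-V_*}$. The first is the standard Gaussian $\pi_{\rm G}$. The second is $\pi_{\rm E}=p*\pi_{\rm G}$ with $p\propto e^{-\langle x\rangle}$, which has the bounded score required by A1.

**Lemma 3.1.** *Both reference densities are entire, with $|\pi_*(x+\mathrm iy)|\le e^{|y|^2/2}$. On $\mathbb R^d$ they satisfy*
$$ce^{-|x|^2/2}\le\pi_*\le Ce^{-|x|},\qquad\nabla^2V_*\succeq c\langle x\rangle^{-3}I,\qquad|\nabla^iV_*|\le C_i\quad(i\ge2).$$
*For $\pi_{\rm E}$, the gradient $\nabla V_*$ is bounded as well.*

Given a large horizon $T$, define
$$\omega=10\sqrt{\log T},\qquad G(x)=\omega^{(d-1)/2}|x|^{2d}e^{-|x|^2}\int_{\mathbb S^{d-1}}e^{\mathrm i\omega\vartheta\cdot x}\,d\vartheta. \tag{7}$$
The function $G$ is real and radial. We write $G'$ for its radial derivative.

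**Lemma 3.2.** *For large $T$:*

1. *$|\nabla^iG|\le C_i\,\omega^ie^{-3|x|^2/4}$ for all $i\ge0$, and $\int_1^2G'(r)^2dr\ge c\omega^2$.*
2. *If $f$ is entire and $|f(x+\mathrm iy)|\le e^{4|y|^2}$, then $\big|\int f\,\nabla G\,dx\big|\le C\omega^{d}\,T^{-25/6}$.*

Fix $s\in\{0,\dots,m+2\}$, which will be the smoothness of the initial law, and a small constant $b_0>0$. Put $b=b_0\omega^{-s}$ and $\kappa=\omega^{s-m-2}\le1$, and define
$$F=1+bG,\qquad\rho_0\propto\pi_*F,\qquad\pi\propto\pi_*F^{-\kappa}. \tag{8}$$
The ripples of $\rho_0$ and $\pi$ thus have opposite signs. For small $b_0$, Lemma 3.2 gives $\frac12\le F\le\frac32$ and
$$|\nabla^i\log F|\le C_i\,b\,\omega^ie^{-3|x|^2/4},\qquad i\ge0, \tag{9}$$
with $C_i$ independent of $b_0$.

### 3.2 The linearized dynamics

Write $S_*=S_{\pi_*}$ and define an operator $A$ on $\mathcal H$ by
$$\langle Au,w\rangle=\rho_0\big[\kappa\,(u\cdot\nabla\log F)(w\cdot\nabla\log F)-S_*u\,S_*w\big]. \tag{10}$$
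Let $\mathcal H_{\rm rad}$ consist of the fields in $\mathcal H$ with $w(Ox)=Ow(x)$ for every orthogonal matrix $O$. The next result says that $\rho_0$ is almost stationary, is linearly stable in radial directions, and has an unstable non-radial direction.

**Proposition 3.3.** *For each sufficiently small $b_0$ and all large $T$:*

1. *$\|v(\rho_0,\pi)\|\le T^{-4}$ and $\|L_{\rho_0}-A\|\le T^{-4}$.*
2. *$A$ is compact and self-adjoint, with $\|A\|\le C$. Its largest eigenvalue satisfies $\lambda\le1$ and $\lambda\asymp\omega^{-m-s}$.*
3. *$A$ preserves $\mathcal H_{\rm rad}$ and is negative semidefinite there.*
4. *Let $Ah=\lambda h$ with $\|h\|=1$. For a constant $a\in(0,1]$, the function $\varphi=a\lambda S_\pi h$ satisfies $\|\varphi\|_{C^1}\le1$ and $|\nabla^i\varphi|\le C\omega\langle x\rangle^{-3}$ for $i\le m+2$.*

We use $\varphi$ both as the quantity of interest and as the perturbation. Put
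$$\pi^\delta\propto e^{\delta\varphi}\pi,\qquad\text{so that}\quad\Delta(\pi,\pi^\delta)\le\delta .$$
The MF iteration with target $\pi^\delta$ and initial law $\rho_0$ is denoted by $\rho_n^\delta,v_n^\delta,\Phi_n^\delta$.

## 4 Stability analysis

### 4.1 Main results

For $(\pi,\rho_0),(\pi',\rho_0)\in\mathcal A_m$, let $\rho_n$ and $\rho_n'$ be the corresponding MF iterates. Taking the supremum over all such pairs, define
$$K_m(T)=\sup_{\pi\ne\pi',\,\rho_0}\ \max_{n\gamma\le T}\frac{\mathcal W_2(\rho_n,\rho_n')}{\Delta(\pi,\pi')},\qquad\tau_m(T)=\frac{T}{(\log T)^{m/2}}.$$

**Theorem 4.1** (Sharp stability constant)**.** *Let $d\ge2$, $m\in\mathbb N_0$ and $M\ge M_0(d,m)$. There are $c,C,\gamma_0,T_0>0$, depending only on $d,m,M$, such that for all $\gamma\le\gamma_0$ and $T\ge T_0$,*
$$e^{c\,\tau_m(T)}\le K_m(T)\le e^{C\,\tau_m(T)} .$$
*The same bounds hold with $\mathsf d_1$ in place of $\mathcal W_2$.*

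One may instead give up linearity in $\delta$ and ask for a bound that is uniform in time. Let $\rho_n^{\rm av}=\frac1n\sum_{j<n}\rho_j$, and put
$$\mathcal E_m(\delta)=\sup\mathsf d_1(\rho_n,\rho_n'),\qquad\mathcal E_m^{\rm av}(\delta)=\sup\mathsf d_1\big(\rho_n^{\rm av},(\rho')_n^{\rm av}\big).$$
Here the suprema run over all $n\ge1$ and all pairs as above with $\Delta(\pi,\pi')\le\delta$.

**Theorem 4.2** (Time-uniform modulus)**.** *Let $d,m,M,\gamma$ be as in Theorem 4.1. For all sufficiently small $\delta$,*
$$\mathcal E_m(\delta)\ge c\big(\log\log\tfrac1\delta\big)^{-(1+7m)/2}$$
*and*
$$c\big(\log\log\tfrac1\delta\big)^{-(3+12m)/2}\le\mathcal E_m^{\rm av}(\delta)\le C\big(\log\log\tfrac1\delta\big)^{-1/2}.$$

In a hierarchy with score errors $2^{-\beta\ell}$, the bias of level $\ell$ is $O(2^{-\beta\ell})$ on any fixed horizon. For $m=0$, Theorem 4.2 shows that its worst case over all horizons is at least of order $(\log\ell)^{-1/2}$.

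Both theorems follow from the results of the next two subsections.

### 4.2 Instability of the mean-field equation

**Proposition 4.3.** *Consider the construction of Section 3 with either reference density, and let $\eta\in(0,1]$. If $b_0$ is small enough, there are $c,\theta,\gamma_0,T_0>0$ with the following property. Let $T\ge T_0$, $\gamma\le\gamma_0$, $n\gamma\le T$ and $\delta\ge0$, and suppose that*
$$y_n:=\delta(1+\gamma\lambda)^n\le\theta\lambda^4/\omega. \tag{11}$$
*Then:*

1. *$\pi^\delta$ is log-concave, $\|\log(\pi^\delta/\pi_*)\|_{C^{m+2}}\le\eta$ and $\|\log(\rho_0/\pi_*)\|_{C^s}\le\eta$.*
2. *$\|\Phi_n-I\|_\infty\le4T^{-3}$ and $\|v_n^\delta\|\ge c\lambda^2y_n-2T^{-4}$.*
3. *If $n\gamma\ge\sqrt T$, then $\rho_n^\delta[\varphi]-\rho_n[\varphi]\ge c\lambda^3y_n$.*

**Remark 4.4.** The Gaussian reference violates the gradient bound in A1, but it shows that strong convexity does not help. For $m=s=0$, the potentials have Hessians between $(1-\eta)I$ and $(1+\eta)I$, and the amplification is at least $e^{cT}$. For $s=m+2$, the initial and target log-densities are all $\eta$-close to the Gaussian one in $C^{m+2}$. The amplification is then still at least $\exp(cT/(\log T)^{m+1})$.

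### 4.3 Improved stability for smooth targets

Entropy dissipation keeps $\rho_n$ weakly close to $\pi$ for most $n$, and smoother test functions give better rates.

**Lemma 4.5.** *Let $(\pi,\rho_0)\in\mathcal A_m$ and $r\in\{1,\dots,m+1\}$. For $\gamma\le\gamma_0$, $T\ge T_0$ and $n\gamma\le T$,*
$$\sum_{j<n}\gamma\,\mathsf d_r(\rho_j,\pi)\le C\,\tau_r(T).$$

The operator $L_\mu$ involves two derivatives of $V$, so $\|L_{\rho_n}-L_\pi\|\le C\,\mathsf d_m(\rho_n,\pi)$. Since $L_\pi$ is dissipative, Lemma 4.5 limits the accumulated growth. The resulting bound allows arbitrary errors in the velocity and holds for every $d\ge1$.

**Proposition 4.6.** *Let $(\pi,\rho_0)\in\mathcal A_m$, $\gamma\le\gamma_0$, $T\ge T_0$ and $n\gamma\le T$. Let $\Phi_j',\rho_j'$ be generated from $\rho_0$ by (4), with fields $v_j'\in\mathcal H$ such that $\|v_j'-v(\rho_j',\pi)\|\le\delta$ for $j<n$. Then*
$$\mathcal W_2(\rho_n,\rho_n')\le\|\Phi_n-\Phi_n'\|_\infty\le\delta\,e^{C\tau_m(T)}.$$

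## 5 Complexity analysis

As in [16], we count only score evaluations. Fix $\beta,q>0$. An input consists of:

- a pair $(\pi,\rho_0)\in\mathcal A_m$;
- a hierarchy $(\pi_\ell)_{\ell\ge0}$ with $(\pi_\ell,\rho_0)\in\mathcal A_m$ and $\Delta(\pi,\pi_\ell)\le2^{-\beta\ell}$;
- a function $\varphi$ with $\|\varphi\|_{C^1}\le1$ and an index $n\le T/\gamma$.

An algorithm knows $\rho_0$, $\varphi$ and $n$, and may be randomized and adaptive. It accesses the target only by evaluating $\nabla\log\pi_\ell(x)$, at cost $2^{q\ell}$. Let $\operatorname{cost}_m(\varepsilon,T)$ be the infimum of the worst-case expected cost over all algorithms that estimate $\rho_n[\varphi]$ with root mean square error at most $\varepsilon$ on every input.

**Theorem 5.1** (Complexity)**.** *Fix $d,m,M,\gamma$ as in Theorem 4.1. For large $T$ and $0<\varepsilon\le c(\log T)^{-(1+7m)/2}$,*
$$\big(e^{c\tau_m(T)}/\varepsilon\big)^{q/\beta}\le\operatorname{cost}_m(\varepsilon,T)\le\big(e^{C\tau_m(T)}/\varepsilon\big)^{2+q/\beta}.$$
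*Hence $\log\operatorname{cost}_m(\varepsilon,T)\asymp\tau_m(T)+\log(1/\varepsilon)$ in this range. In particular, for small $\varepsilon$,*
$$\sup_T\operatorname{cost}_0(\varepsilon,T)\ge\exp\exp(c\,\varepsilon^{-2}).$$

For $q>0$, the constants in cost bounds such as [16, Theorems 5.1 and 5.2] must therefore grow exponentially in $T$, whichever estimator is used.

## 6 Conclusions

For the Gaussian kernel, small step sizes and $d\ge2$, we determined the order of the logarithm of the stability constant of MF SVGD on each class $\mathcal A_m$. The obstruction is an interaction between ripples in the target and in the current density, both too fine for the kernel to resolve. It affects the MF trajectory even though the target depends on the score in a Lipschitz way.

Our lower bounds are worst-case statements: the constants of the class are fixed, but the example depends on $T$. We do not construct one problem that is unstable on all horizons, and we prove no lower bound for $d=1$. The exponents in Theorem 4.2 do not match, and we do not know whether $\mathcal E_m(\delta)\to0$ as $\delta\to0$.

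## A Proofs of Section 2

**Proof of Lemma 2.2.** For small $\gamma$ we have $|\gamma\nabla v_n|\le\gamma(M+\sqrt d)\le\frac12$. So $I+\gamma v_n$ is a diffeomorphism, and $\log\det(I+\gamma\nabla v_n)\ge\gamma\operatorname{div}v_n-\gamma^2\|v_n\|^2$. A change of variables gives
$$\begin{aligned}\mathrm{KL}(\rho_{n+1}\|\pi)-\mathrm{KL}(\rho_n\|\pi)&=\rho_n\big[V\circ(I+\gamma v_n)-V-\log\det(I+\gamma\nabla v_n)\big]\\&\le-\gamma\rho_n[S_\pi v_n]+\gamma^2(1+M/2)\|v_n\|^2 .\end{aligned}$$
Since $\rho_n[S_\pi v_n]=\|v_n\|^2$, the descent inequality follows.

By A3, $\mathrm{KL}(\rho_0\|\pi)\le\log M$, so Cauchy–Schwarz gives the bound on $\sum\gamma\|v_j\|$. The variational formula for the entropy gives
$$\rho_n[|x|]/M\le\mathrm{KL}(\rho_n\|\pi)+\log\pi[e^{|x|/M}]\le2\log M.\qquad\square$$

**Proof of Lemma 2.4.** By (3),
$$\langle v(\rho_{n+1},\pi)-v(\rho_n,\pi),w\rangle=\rho_0\big[(S_\pi w)\circ\Phi_{n+1}-(S_\pi w)\circ\Phi_n\big].$$
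Apply the fundamental theorem of calculus on the segment from $\Phi_n(x)$ to $\Phi_{n+1}(x)$. $\square$

## B Proofs of Section 3

**Proof of Lemma 3.1.** The claims for $\pi_{\rm G}$ are immediate, and the complex bound is preserved by convolution with $p$. Since $e^{-|z|}\le p(x-z)/p(x)\le e^{|z|}$, we have $\pi_{\rm E}\asymp p$ and $|\nabla^i\pi_{\rm E}|\le C_i\pi_{\rm E}$. Thus all derivatives of $V_*$ of positive order are bounded.

Next, $\nabla^2V_*(x)=I-\operatorname{Cov}(\mu_x)$, where $\mu_x(y)\propto p(y)\pi_{\rm G}(x-y)$. The Hessian of $-\log\mu_x$ is at least $(1+\langle y\rangle^{-3})I$. The Brascamp–Lieb inequality [4] bounds the covariance by the mean of the inverse Hessian. Therefore
$$\nabla^2V_*(x)\succeq\mu_x\big[(1+\langle y\rangle^3)^{-1}\big]I\succeq c\langle x\rangle^{-3}I,$$
because $\mu_x$ gives mass at least $c$ to the unit ball around $x$. $\square$

**Proof of Lemma 3.2.** Write $G(x)=\omega^{(d-1)/2}\psi(x)\mathcal J(\omega x)$, where $\psi=|x|^{2d}e^{-|x|^2}$ and $\mathcal J$ is the Fourier transform of surface measure on the sphere. By [15, Chapter VIII],
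$$|\nabla^i\mathcal J(y)|\le C_i\langle y\rangle^{-(d-1)/2},\qquad\mathcal J'(r)=c_d\,r^{-(d-1)/2}\big(\cos(r-r_d)+O(1/r)\big),$$
for constants $c_d\ne0$ and $r_d$.

*Part 1.* In the Leibniz formula for $\nabla^iG$, consider a term with $l$ derivatives on $\psi$. If $l\le d$, then $|\nabla^l\psi|\le C|x|^{(d-1)/2}e^{-3|x|^2/4}$, and the decay of $\nabla^{i-l}\mathcal J$ cancels the prefactor $\omega^{(d-1)/2}$. If $l>d$, then $\omega^{(d-1)/2+i-l}\le\omega^i$. This proves the upper bounds. Uniformly on $[1,2]$,
$$G'(r)=c_d\,\omega\,\psi(r)r^{-(d-1)/2}\cos(\omega r-r_d)+O(1),$$
which gives the lower bound.

*Part 2.* We have
$$\nabla G=\omega^{(d-1)/2}\int_{\mathbb S^{d-1}}(\nabla\psi+\mathrm i\omega\vartheta\psi)\,e^{\mathrm i\omega\vartheta\cdot x}d\vartheta .$$
The entire extension of $\psi$ satisfies $|\psi|+|\nabla\psi|\le Ce^{-|x|^2/2+2|y|^2}$ at $x+\mathrm iy$. For each $\vartheta$, Cauchy's theorem allows us to shift the integration in $x$ to $\mathbb R^d+\mathrm it\vartheta$. This gives the bound $C\omega^{(d+1)/2}e^{6t^2-\omega t}$. For $t=\omega/12$ the exponential equals $e^{-\omega^2/24}=T^{-25/6}$. $\square$

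**Proof of Proposition 3.3.** The constants in this proof do not depend on $b_0$. Let $Z=\pi_*[F]\in[\frac12,\frac32]$. We use the identities
$$S_\pi w=S_*w-\kappa\,w\cdot\nabla\log F,\qquad S_{\rho_0}u=S_*u+u\cdot\nabla\log F,\qquad\pi_*S_*w=\operatorname{div}(\pi_*w).$$
Boundary terms vanish because $\pi_*$ decays exponentially.

*Part 1.* Integration by parts gives
$$Z\langle v(\rho_0,\pi),w\rangle=-(1+\kappa)\,b\int\pi_*w\cdot\nabla G\,dx .$$
It also gives $\langle L_{\rho_0}u,w\rangle=-\rho_0[S_\pi w\,S_{\rho_0}u]$. Expanding this product and comparing with (10), we obtain
$$Z\langle(L_{\rho_0}-A)u,w\rangle=b\int\big(\kappa\operatorname{div}(\pi_*u)\,w-\operatorname{div}(\pi_*w)\,u\big)\cdot\nabla G\,dx .$$
At $x+\mathrm iy$, Lemma 3.1 and (2) give $|\pi_*w|\le e^{3|y|^2/2}\|w\|$. Cauchy's estimate then gives $|\operatorname{div}(\pi_*w)|\le Ce^{3|y|^2}\|w\|$. Thus Lemma 3.2(2) applies to both integrals, and both norms are $o(T^{-4})$.

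*Part 2.* Each of the two terms in (10) defines a positive operator of finite, uniformly bounded trace, since $|S_*w|\le C\langle x\rangle\|w\|$ and, by (9),
$$\kappa|\nabla\log F|^2\le Cb_0^2\,\omega^{-m-s}e^{-3|x|^2/2}. \tag{12}$$
Hence $A$ is compact and self-adjoint, $\|A\|\le C$, and $A\preceq Cb_0^2\omega^{-m-s}I$.

For the lower bound, let $\nabla^\perp=(-\partial_2,\partial_1,0,\dots,0)$ and
$$w_*=\pi_*^{-1}\nabla^\perp(x_1\pi_*^2)=\pi_*e_2+2x_1\nabla^\perp\pi_* .$$
Its Fourier transform is bounded by $C\langle\xi\rangle^2e^{-|\xi|^2/2}$, so $w_*\in\mathcal H$. Moreover $S_*w_*=0$. Since $\pi_*$ is radial, $x\cdot w_*=x_2\pi_*$. By Lemma 3.2(1),
$$\langle Aw_*,w_*\rangle=\frac{\kappa b^2}{Z}\int\frac{x_2^2}{|x|^2}\,G'(|x|)^2\,\frac{\pi_*^3}{F}\,dx\ge c\kappa b^2\omega^2=cb_0^2\,\omega^{-m-s}.$$
The field $w_*$ does not depend on $T$, so $\lambda\asymp b_0^2\omega^{-m-s}$.

*Part 3.* The operator $A$ commutes with the unitary maps $w\mapsto O^{-1}w(O\,\cdot)$, so it preserves $\mathcal H_{\rm rad}$. A field $w\in\mathcal H_{\rm rad}$ is a constant multiple of the normal on each sphere $|x|=r$. The divergence theorem and Cauchy–Schwarz give, on that sphere,
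$$|w|\,\pi_*\,r^{d-1}\le C\Big|\int_{|x|\le r}S_*w\,d\pi_*\Big|\le Cr^{d/2}\,\pi_*[(S_*w)^2]^{1/2}.$$
With Lemma 3.1 this yields $|w|^2\pi_*r^{d-1}\le Cr\,e^{r^2/2}\pi_*[(S_*w)^2]$. Integrating against (12), we find
$$\langle Aw,w\rangle\le(Cb_0^2-\tfrac13)\,\pi_*[(S_*w)^2]\le0$$
for small $b_0$.

*Part 4.* Test $Ah=\lambda h$ against $\partial_y^\alpha k(y,\cdot)e_l$. By (10) and (12),
$$\lambda|\partial^\alpha h_l(y)|\le C_\alpha\int\langle x\rangle^2e^{-|x-y|^2/4}e^{-|x|}dx\le C_\alpha\langle y\rangle^{-4}.$$
By (9) and Lemma 3.1, the potential of $\pi$ satisfies
$$|\nabla V|\le C\langle x\rangle,\qquad|\nabla^iV|\le C\quad(2\le i\le m+2),\qquad|\nabla^{m+3}V|\le C\omega. \tag{13}$$
The bounds on $\varphi=a\lambda(\operatorname{div}h-\nabla V\cdot h)$ follow for small $a$. $\square$

## C Proofs of Section 4

### C.1 Proofs of Section 4.1

For the lower bounds we apply Proposition 4.3 with $\pi_*=\pi_{\rm E}$, $s=0$ and $\eta=1$, so that $\lambda\asymp\omega^{-m}$. By its first part and Lemma 3.1, both $(\pi,\rho_0)$ and $(\pi^\delta,\rho_0)$ lie in $\mathcal A_m$ once $M\ge M_0(d,m)$. We put $\Lambda=1+\gamma\lambda$ and note that $e^{\gamma\lambda/2}\le\Lambda\le\min\{2,e^\gamma\}$.

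**Proof of Theorem 4.1.** The upper bound is Proposition 4.6 with $v_j'=v(\rho_j',\pi')$. For the lower bound, take $n=\lfloor T/\gamma\rfloor$ and any $\delta>0$ satisfying (11). Proposition 4.3(3) gives, for large $T$,
$$\frac{\mathsf d_1(\rho_n,\rho_n^\delta)}{\Delta(\pi,\pi^\delta)}\ge c\lambda^3e^{\lambda(T-1)/2}\ge e^{c\tau_m(T)}.\qquad\square$$

**Proof of Theorem 4.2.** *Lower bound for the iterates.* Choose $T=(\log\frac1\delta)^{3/2}$, so that $\omega^2\asymp\log\log\frac1\delta$. Let $n_*$ be the largest integer satisfying (11). Then $y_{n_*}\ge\theta\lambda^4/(2\omega)$. For small $\delta$ we have $\delta^{-1/2}\le\Lambda^{n_*}\le\delta^{-1}$, and hence
$$\sqrt T\le\tfrac12\log\tfrac1\delta\le n_*\gamma\le\tfrac2\lambda\log\tfrac1\delta\le T/4 .$$
Proposition 4.3(3) now gives $\mathcal E_m(\delta)\ge c\lambda^7/\omega\ge c\,\omega^{-1-7m}$.

*Lower bound for the averages.* At least $1/\gamma$ indices $j$ satisfy $n_*-1/\gamma\le j\le n_*$. For these, $y_j\ge y_{n_*}/e$, so Proposition 4.3(2) gives $\|v_j^\delta\|\ge c\lambda^6/\omega$.

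Let $g=\log(\rho_0/\pi^\delta)$, which satisfies $\|g\|_{C^1}\le C\omega$. For every $\rho$,
$$\mathrm{KL}(\rho\|\pi^\delta)=\mathrm{KL}(\rho\|\rho_0)+\rho[g]\ge\rho[g],$$
with equality at $\rho=\rho_0$. Lemma 2.2 therefore gives, for all $n$,
$$\rho_n^\delta[g]\le\rho_0[g]-\sum_{j<n}\frac\gamma2\|v_j^\delta\|^2\le\rho_0[g]-c\,\frac{\lambda^{12}}{\omega^2}\,\mathbf 1_{\{n>n_*\}}.$$
On the other hand, Proposition 4.3(2) with $\delta=0$ gives $|\rho_n[g]-\rho_0[g]|\le C\omega T^{-3}$ for $n\gamma\le T$.

Average over $n<\lfloor T/\gamma\rfloor$. At least half of these indices exceed $n_*$. Dividing by $\|g\|_{C^1}$, we obtain $\mathcal E_m^{\rm av}(\delta)\ge c\lambda^{12}/\omega^3\ge c\,\omega^{-3-12m}$.

*Upper bound.* Since $\mathcal A_m\subset\mathcal A_0$, we may take $m=0$. Put $t_\delta=c\log\frac1\delta$ with $c$ small. If $n\gamma\le t_\delta$, Proposition 4.6 bounds the distance by $\sqrt\delta$. If $n\gamma>t_\delta$, apply Lemma 4.5 with $r=1$ and $T=n\gamma$ to both iterations. Together with (5), this gives
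$$\mathsf d_1\big(\rho_n^{\rm av},(\rho')_n^{\rm av}\big)\le C(\log t_\delta)^{-1/2}+\|\pi-\pi'\|_{L^1}\le C(\log t_\delta)^{-1/2}+C\delta.\qquad\square$$

### C.2 Proofs of Section 4.2

**Proof of Proposition 4.3.** Condition (11) implies $\delta\omega\le\theta$. By (9) and Proposition 3.3(4), the derivatives of $-\kappa\log F+\delta\varphi$ of orders $0,\dots,m+2$ are bounded by $C(b_0+\theta)\langle x\rangle^{-3}$. Also $\|\log F\|_{C^s}\le Cb_0$. Here $C$ does not depend on $b_0$ or $\theta$, and the normalizing constants are $1+O(b_0+\theta)$. With Lemma 3.1, this proves the first claim for small $b_0$ and $\theta$.

Let $B_j$ and $B_j^\delta$ be the operators (6) of the two iterations, each formed with its own target. By Lemma 2.4,
$$v_{j+1}=(I+\gamma B_j)v_j,\qquad v_{j+1}^\delta=(I+\gamma B_j^\delta)v_j^\delta .$$
By (2), (13) and Proposition 3.3(4), every $w$ with $\|w\|\le1$ satisfies
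$$|\nabla S_\pi w|\le C\langle x\rangle,\qquad|\nabla^2S_\pi w|\le C\omega\langle x\rangle,\qquad|\nabla(S_{\pi^\delta}w-S_\pi w)|\le C\omega\delta .$$
Put $D_j=\|\Phi_j^\delta-\Phi_j\|_\infty$. Whenever the maps involved are within distance one of the identity, (6) gives
$$\|B_j-L_{\rho_0}\|\le C\omega\big(\|\Phi_j-I\|_\infty+\|\Phi_{j+1}-I\|_\infty\big), \tag{14}$$
$$\|B_j^\delta-B_j\|\le C\omega(\delta+D_j+D_{j+1}). \tag{15}$$
Choose $\gamma_0$ with $\gamma_0\|A\|\le1$ and let $P=I+\gamma A$. Then $\|P\|=\Lambda:=1+\gamma\lambda\le2$, and $P$ has norm at most one on $\mathcal H_{\rm rad}$.

*Step 1: the unperturbed solution barely moves.* By rotational symmetry, every $v_j$ lies in $\mathcal H_{\rm rad}$. We claim that for $j\gamma\le T$,
$$\|v_j\|\le2T^{-4},\qquad\|\Phi_{j+1}-I\|_\infty\le4T^{-3},\qquad\|B_j-A\|\le T^{-2}. \tag{16}$$
The first bound holds for $j=0$ by Proposition 3.3(1). Suppose it holds up to index $j$. Up to that index, the second bound follows by summation, and the third from (14) and Proposition 3.3(1). Consequently
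$$\|v_{j+1}\|\le(1+\gamma T^{-2})^{j+1}\|v_0\|\le2T^{-4},$$
which proves (16) by induction.

*Step 2: the difference follows the linearization.* Put $u_j=v_j^\delta-v_j$. Since $\langle u_0,w\rangle=\delta\rho_0[w\cdot\nabla\varphi]$, we have
$$\|u_0\|\le\delta,\qquad\langle u_0,h\rangle=\delta a\lambda\langle L_{\rho_0}h,h\rangle\ge\delta a\lambda(\lambda-T^{-4})\ge\tfrac12a\lambda^2\delta. \tag{17}$$
We prove by induction that
$$\|u_j-P^ju_0\|\le\tfrac14a\lambda^2y_j,\qquad j\le n. \tag{18}$$
Assume this up to some $j<n$, and let $i\le j$. Then $\|u_i\|\le2y_i$. By (2),
$$D_{i+1}\le(1+\gamma\|v_i\|)D_i+\gamma\|u_i\|.$$
Using (16) and $\sum_{l\le i}\gamma y_l\le y_{i+1}/\lambda$, we get $D_{i+1}\le8y_i/\lambda\le8\theta$. For $\theta\le\frac1{16}$, estimate (15) applies and gives $\|B_i^\delta-B_i\|\le C\omega y_i/\lambda$.

Now $u_{i+1}=Pu_i+\gamma r_i$, where
$$r_i=(B_i-A)u_i+(B_i^\delta-B_i)(u_i+v_i).$$
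For large $T$, (16) gives $\|r_i\|\le y_i(3T^{-2}+C\omega y_i/\lambda)$. Therefore, by (11),
$$\|u_{j+1}-P^{j+1}u_0\|\le\sum_{i\le j}\gamma\Lambda^{j-i}\|r_i\|\le y_j\Big(\frac3T+\frac{C\omega y_{j+1}}{\lambda^2}\Big)\le y_{j+1}\Big(\frac3T+C\theta\lambda^2\Big).$$
Since $T\lambda^2\to\infty$, this closes the induction for small $\theta$ and large $T$.

*Step 3: conclusion.* By (17) and (18), $\langle u_n,h\rangle\ge\frac14a\lambda^2y_n$. Together with (16), this proves the second claim. By (3) and the definition of $\varphi$,
$$\rho_n^\delta[\varphi]-\rho_n[\varphi]=a\lambda\big(\langle u_n,h\rangle-\delta\rho_n^\delta[h\cdot\nabla\varphi]\big)\ge a\lambda\big(\tfrac14a\lambda^2-\Lambda^{-n}\big)y_n .$$
If $n\gamma\ge\sqrt T$, then $\Lambda^{-n}\le e^{-\lambda\sqrt T/2}\le a\lambda^2/8$ for large $T$. This proves the third claim. $\square$

### C.3 Proofs of Section 4.3

**Proof of Lemma 4.5.** Fix $j$ and write $\rho=\rho_j$ and $v=v_j$. We show that
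$$\mathsf d_r(\rho,\pi)\le C\big(\nu^{-r}+e^{C_0\nu^2}\|v\|\big)\qquad\text{for all }\nu\ge1. \tag{19}$$
The lemma then follows by choosing $e^{C_0\nu^2}=T^{1/4}$, summing over $j$, and using $\sum\gamma\|v_j\|\le C\sqrt T$.

Let $\chi$ be an even Schwartz function with $0\le\widehat\chi\le1$, $\widehat\chi=1$ on $|\xi|\le1$ and $\widehat\chi=0$ on $|\xi|\ge2$. Put $\chi_\nu=\nu^d\chi(\nu\,\cdot)$. All moments of $\chi$ of positive order vanish, so Taylor's formula gives
$$\|\psi-\chi_\nu*\psi\|_\infty\le C\nu^{-r}\|\psi\|_{C^r}. \tag{20}$$
Let $\sigma=\rho-\pi$ and $f_\nu=\chi_\nu*\sigma$. By (20), it suffices to bound $\|f_\nu\|_{L^1}$ by the right side of (19). We have $\nabla f_\nu+f_\nu\nabla V=g+Q\sigma$, where
$$g=\chi_\nu*(\nabla\rho+\rho\nabla V),\qquad Q\mu=(\chi_\nu*\mu)\nabla V-\chi_\nu*(\mu\nabla V).$$

*The term $g$.* The field $-v$ is the convolution of $\nabla\rho+\rho\nabla V$ with $e^{-|x|^2/2}$. Plancherel's theorem therefore gives $\|g\|_{L^2}\le Ce^{\nu^2}\|v\|$. Moreover $|g|\le(|\nabla\chi_\nu|+M|\chi_\nu|)*\rho$, so the moment bound in Lemma 2.2 gives $\int|x||g|\,dx\le C\nu$. Splitting the integral at $|x|=\nu^{r+1}$, we obtain
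$$\|g\|_{L^1}\le Ce^{2\nu^2}\|v\|+C\nu^{-r}.$$

*The commutator.* Write $\sigma=f_{5\nu}+\mu$. Since $\nabla V$ is Lipschitz, $\|Qf_{5\nu}\|_{L^1}\le C\nu^{-1}\|f_{5\nu}\|_{L^1}$.

The remainder satisfies $\|\mu\|_{L^1}\le C$ and $\widehat\mu=0$ on $|\xi|\le5\nu$. In particular $\chi_\nu*\mu=0$. For each $x$, the function $y\mapsto\chi_\nu(x-y)(\chi_\nu*\nabla V)(y)$ is Schwartz with Fourier support in $|\xi|\le4\nu$, so it also integrates to zero against $\mu$. Thus
$$Q\mu=-\chi_\nu*\big(\mu\,(\nabla V-\chi_\nu*\nabla V)\big).$$
As $r\le m+1$, A1 and (20) give $\|Q\mu\|_{L^1}\le C\nu^{-r}$.

Since $\int f_\nu=0$, inequality (5) now yields
$$\|f_\nu\|_{L^1}\le C\big(e^{2\nu^2}\|v\|+\nu^{-r}+\nu^{-1}\|f_{5\nu}\|_{L^1}\big).$$
Applying this $r$ times and using $\|f_{5^r\nu}\|_{L^1}\le C$ proves (19). $\square$

**Proof of Proposition 4.6.** Put $D_j=\|\Phi_j'-\Phi_j\|_\infty$ and $z_j=v(\rho_j',\pi)-v_j$. Then $D_0=0$, $z_0=0$ and $\|v_j'-v_j-z_j\|\le\delta$. By (2),
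$$D_{j+1}\le(1+\gamma\|v_j\|)D_j+\gamma(\|z_j\|+\delta). \tag{21}$$
Since $|\nabla S_\pi w|\le C\|w\|$, we have $\|z_j\|\le CD_j$. Gronwall's inequality now proves the case $m=0$, as in [16].

Let $m\ge1$. Form the operators $B_j$ and $B_j'$ in (6) from the two flows, both with the target $\pi$. Lemma 2.4 gives
$$z_{j+1}=z_j+\gamma B_j(v_j'-v_j)+\gamma(B_j'-B_j)v_j'. \tag{22}$$
By A1 and (2), $\nabla S_\pi w$ is $C\|w\|$-Lipschitz and $\|u\cdot\nabla S_\pi w\|_{C^m}\le C\|u\|\|w\|$. Hence $\|B_j\|\le C$ and
$$\|B_j'-B_j\|\le C(D_j+D_{j+1}),$$
$$\|B_j-L_\pi\|\le\|B_j-L_{\rho_j}\|+\|L_{\rho_j}-L_\pi\|\le C\big(\|v_j\|+\mathsf d_m(\rho_j,\pi)\big).$$
Since $-CI\preceq L_\pi\preceq0$, we also have $\|I+\gamma L_\pi\|\le1$ for small $\gamma$.

Put $\alpha=T^{-1/4}$ and $E_j=\delta+\|z_j\|+\alpha D_j$. By (21), $D_j+D_{j+1}\le CE_j/\alpha$. If $E_j\le\alpha^2$, then $\|v_j'\|\le\|v_j\|+\alpha^2$, and (21) and (22) give
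$$E_{j+1}\le(1+C\gamma a_j)E_j+C\gamma\delta,\qquad a_j=\mathsf d_m(\rho_j,\pi)+\alpha+\|v_j\|/\alpha .$$
By Lemmas 2.2 and 4.5,
$$\sum_{j<n}\gamma a_j\le C\tau_m(T)+CT^{3/4}\le C\tau_m(T).$$
Thus $E_j\le\delta e^{C_1\tau_m(T)}$, provided all earlier $E_i$ are at most $\alpha^2$.

If $\delta e^{C_1\tau_m(T)}\le\alpha^2$, this holds by induction for all $j\le n$, and $D_n\le E_n/\alpha$ gives the claim. Otherwise $1\le\delta\sqrt T\,e^{C_1\tau_m(T)}$, and the crude estimate
$$D_n\le\sum_{j<n}\gamma(\|v_j\|+\|v_j'\|)\le T(C+\delta)\le\delta e^{C\tau_m(T)}$$
suffices. $\square$

## D Proofs of Section 5

**Proof of Theorem 5.1.** *Lower bound.* Use the example of Appendix C.1 with $n=\lfloor T/\gamma\rfloor$. Choose $\delta$ so that the lower bound $c\lambda^3y_n$ in Proposition 4.3(3) equals $8\varepsilon$. The restriction on $\varepsilon$ ensures (11). For large $T$,
$$\rho_n^\delta[\varphi]-\rho_n[\varphi]\ge8\varepsilon,\qquad\delta\le\varepsilon e^{-c\tau_m(T)}.$$

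Consider two inputs with the same $\rho_0$, $\varphi$ and $n$. The first has target $\pi$ and $\pi_\ell=\pi$ for all $\ell$. The second has target $\pi^\delta$, with $\pi_\ell=\pi$ if $2^{-\beta\ell}\ge\delta$ and $\pi_\ell=\pi^\delta$ otherwise.

Run an admissible algorithm on both inputs with the same random seed. By Chebyshev's inequality, both errors are less than $4\varepsilon$ with probability at least $7/8$. On this event the outputs differ, so the algorithm has queried a level with $2^{-\beta\ell}<\delta$. Its expected cost is therefore at least $\frac78\delta^{-q/\beta}$. Decreasing $c$ absorbs the factor $\frac78$.

*Upper bound.* Fix a level $\ell$ and a sample size $N$. At step $j$, draw $N$ new points from $\rho_0$ and transport them by the map $\Phi_j'$ constructed so far. This requires no score evaluations. Let $\widehat\rho_j$ be their empirical measure, and set $v_j'=v(\widehat\rho_j,\pi_\ell)$.

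Conditionally on the past, the points are independent with law $\rho_j'$, so $\mathbb E\|v_j'-v(\rho_j',\pi_\ell)\|^2\le C/N$. Hence
$$\mathbb E\Big[\max_{j<n}\|v_j'-v(\rho_j',\pi)\|^2\Big]^{1/2}\le2^{-\beta\ell}+C\sqrt{n/N}.$$
Estimate $\rho_n'[\varphi]$ with $N$ further points. Applying Proposition 4.6 to each realization bounds the root mean square error by
$$e^{C\tau_m(T)}\big(2^{-\beta\ell}+C\sqrt{n/N}\big)+N^{-1/2}.$$
The cost is $nN2^{q\ell}$, and $n\le T/\gamma\le e^{C\tau_m(T)}$. The smallest $\ell$ and $N$ that make each of the three error terms at most $\varepsilon/3$ give the upper bound.

For the last assertion, take $m=0$ and $T=\exp(c^2\varepsilon^{-2})$ in the lower bound. $\square$
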